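# The Limits of Isotropy for SGD with Hessian-Aligned Noise: Ripples, Feedback, and a Sixth-Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the isotropy of stochastic gradient descent (SGD) at the end of training extends beyond quadratic losses. On a quadratic loss at small learning rate, noise whose covariance is proportional to the Hessian gives the same stationary variance in every direction. We take Gaussian noise with this proportionality exact at every point. We let the Hessian vary within a factor $1\pm\varepsilon$ of a positive definite matrix $H$, for $\varepsilon$ below an absolute constant.

For every $H$ in dimension $d\ge2$, we construct such a loss, adapted to the noise level, whose variance in the flattest direction is at least $c\varepsilon^6r$ times the predicted value. Here $r=\operatorname{tr}H/\lambda_{\min}(H)$. The construction applies to momentum SGD with a small enough learning rate and to its overdamped diffusion model.

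For the diffusion we prove converse bounds. At bounded condition number, the worst case has order exactly $1+\varepsilon^6d$, which places the threshold for isotropy at $\varepsilon\asymp d^{-1/6}$. For arbitrary $H$, the order $1+\varepsilon^6r$ is optimal up to the squared logarithm of a third-derivative bound. If the normalized noise covariance is only required to lie within a factor $1\pm\varepsilon$ of $H$, the sharp exponent drops from six to four.

## 1 Introduction

Much of the theory of late training replaces the loss by a quadratic. Kunin et al. (2021) draw a strong conclusion from this model. When gradient noise is proportional to curvature, SGD explores sharp and flat directions equally, however poorly conditioned the loss is. They observe this behavior in two leading eigendirections of a ResNet-18.

A real loss is at best approximately quadratic, so the reach of this prediction depends on how much error it tolerates. We show that the tolerance shrinks as the dimension or the condition number grows, even when the noise is perfectly aligned with the Hessian. In the diffusion model it shrinks slowly, as a sixth root up to a logarithm. The paper proceeds in five steps:

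1. We recall the isotropy prediction (section 2) and review earlier work (section 3).
2. We define nearly quadratic losses and Hessian-aligned Gaussian noise (section 4).
3. We construct, for every spectrum with $d\ge2$, a loss with relative variance at least $c\varepsilon^6r$, for small-step momentum SGD and for its diffusion model (section 5).
4. We prove that this is optimal for the diffusion, up to constants at bounded condition number and up to a logarithmic smoothness factor in general (section 6).
5. We show, again for the diffusion, that approximate alignment gives $\varepsilon^4$ in place of $\varepsilon^6$ (section 6).

Complete proofs are in the appendices.

## 2 Isotropy in the Limiting Dynamics of SGD

SGD with learning rate $\eta$, momentum $\beta\in[0,1)$ and no weight decay is
$$v_{k+1}=\beta v_k-g_k,\qquad \theta_{k+1}=\theta_k+\eta v_{k+1},\tag{1}$$
where $g_k$ is the gradient on a batch of size $S$. Suppose the loss is quadratic with Hessian $H$ and that $g_k$ has covariance $\sigma^2H/S$. The Langevin model of Kunin et al. then has stationary covariance
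$$\operatorname{Cov}(\theta)=TI,\qquad T=\frac{\eta\sigma^2}{2S(1-\beta)}.$$
Curvature sets both the restoring force and the noise, and the two effects cancel.

If the Hessian varies by one percent and the noise follows it exactly, the force and the noise still appear to balance at every point. *Does the covariance then stay close to $TI$?*

## 3 Related Work

**Quadratic models.** The Ornstein–Uhlenbeck description of SGD appears in Mandt et al. (2016), and its specialization to Hessian-aligned noise in Jastrzębski et al. (2017). Kunin et al. (2021) extend it to phase space. Liu et al. (2021) give finite-step corrections, and Nemenman (2026) gives a recent account of the isotropy calculation. These covariance formulas use a constant Hessian.

**Gaussian approximation.** For a fixed strongly convex loss, the small-step stationary law is well understood (Pflug, 1986; Dieuleveut et al., 2020). Wang et al. (2026) and Seo (2026) bound its distance to a Gaussian, the latter at the sharp rate in the step size. Their constants depend on the dimension and on the loss. We determine the worst case over a class of losses at a given $T$.

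**State-dependent noise.** Nonuniform noise can create preferred states and collective transitions (Landauer, 1975; Horsthemke and Lefever, 1984; Van den Broeck et al., 1994). Ziyin et al. (2022) and Chen et al. (2023) exhibit such effects for SGD. Our example uses this kind of feedback, under the constraint that one nearly quadratic function determines both the drift and the noise.

**Stability of invariant measures.** The closest upper bounds control a Wasserstein distance by an $L^2$ discrepancy between coefficients (Ledoux et al., 2015; Fathi and Mikulincer, 2020). For $H=I$ that discrepancy can be of order $\varepsilon\sqrt d$, so this route needs $\varepsilon\ll d^{-1/2}$. For the covariance in operator norm, we reach $\varepsilon\ll d^{-1/6}$ and show that this range is optimal.

## 4 Modeling SGD on a Nearly Quadratic Loss

Fix $H\succ0$ with eigenvalues $\rho_1\ge\dots\ge\rho_d$ and orthonormal eigenvectors $q_1,\dots,q_d$. Write
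$$\tau=\operatorname{tr}H,\qquad r=\tau/\rho_d,\qquad \kappa=\rho_1/\rho_d,$$
$$|x|_H=|H^{1/2}x|,\qquad |x|_*=|H^{-1/2}x|,\qquad \|A\|_*=\|H^{-1/2}A\|_F,\qquad A:B=\operatorname{tr}(A^\top B).$$
Throughout, $0<\varepsilon\le\varepsilon_0$. The constants $\varepsilon_0,c,C$ and those in $O(\cdot)$ are absolute.

**Assumption 1 (Nearly Quadratic Loss).** *The loss $L$ is smooth, has bounded third derivatives, and satisfies $(1-\varepsilon)H\preceq\nabla^2L(\theta)\preceq(1+\varepsilon)H$ for all $\theta$.*

**Assumption 2 (Aligned Noise).** *Given the past, $g_k$ is Gaussian with mean $\nabla L(\theta_k)$ and covariance $\sigma^2\nabla^2L(\theta_k)/S$.*

Such noise always comes from a random loss. By Nash (1956), the metric $\nabla^2L$ has a smooth isometric embedding $\Phi$ into a Euclidean space. One can then use the per-example loss $L+\sigma\,\omega\cdot\Phi$ with $\omega$ standard Gaussian.

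From now on we measure $\theta$ and $v$ in units of $\sqrt T$, and $L$ in units of $T$. This preserves Assumption 1, and the isotropy prediction becomes $\operatorname{Cov}(\theta)=I$. With $h=\eta/(1-\beta)$ and independent standard Gaussians $Z_k$, equation (1) reads
$$v_{k+1}=\beta v_k-\nabla L(\theta_k)+\sqrt{2\nabla^2L(\theta_k)/h}\;Z_k,\qquad\theta_{k+1}=\theta_k+\eta v_{k+1}.\tag{2}$$
Its overdamped diffusion model, with generator $\mathcal A$, is
$$d\theta=-\nabla L\,dt+\sqrt{2\nabla^2L}\,dB,\qquad \mathcal Af=-\nabla L\cdot\nabla f+\nabla^2L:\nabla^2f.\tag{3}$$
This diffusion is uniformly elliptic and dissipative. It therefore has a unique stationary law, with a smooth positive density $p$ and finite moments of all orders. All expectations are taken at stationarity.

One of our bounds involves the normalized gradient of the Hessian trace,
$$M=\tau^{-1/2}\sup_\theta|\nabla\Delta L(\theta)|_*.$$

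## 5 A Nearly Quadratic Loss Can Break Isotropy

**Theorem 1 (Example).** *For every $d\ge2$, $H\succ0$ and $\varepsilon\le\varepsilon_0$, there is a loss satisfying Assumption 1, with $M\le C\varepsilon^{-3}$, such that under (3)*
$$\operatorname{Var}(q_d\cdot\theta)\ge c\,\varepsilon^6r,\qquad |\operatorname{Var}(q_j\cdot\theta)-1|\le C\varepsilon\quad(j<d).$$
*The same holds for the unique stationary law of (2), for any $\beta\in[0,1)$ and $0<\eta\rho_1\le c(1-\beta)^3\varepsilon^{12}$. In that case the loss may also depend on $\eta$ and $\beta$.*

The condition on the learning rate involves neither $d$ nor $\kappa$. At fixed $\varepsilon$, the anisotropy is thus unbounded both for $H=I$ as $d\to\infty$ and for $d=2$ as $\kappa\to\infty$.

**The loss.** In the eigenbasis of $H$, write $\theta=(x_1,\dots,x_{d-1},y)$. Set $R=\sqrt{r-1}\ge1$ and $Y=y/R$. Let $\alpha$ be a small absolute multiple of $\varepsilon$, and put
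$$\delta=\alpha^3/24,\qquad w=\alpha\delta,\qquad g(x)=-e^{-x^2/2},\qquad\psi=xg'-g''.$$
Fix a smooth nondecreasing function $m$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a threshold $b\in\mathbb R$, let $A(Y)=\alpha\,m((Y-b)/\delta)$ and
$$L_b(\theta)=\tfrac12|\theta|_H^2+\sum_{i<d}\rho_iF(x_i,Y),\qquad F(x,Y)=\alpha\,\psi(x)\sin Y-w^2A(Y)\cos(x/w).\tag{4}$$

**Ripples.** The cosine term barely changes the gradient, but it modulates the noise by $1+A\cos(x/w)$. The trajectory lingers where the noise is weak, so it feels the harmonic mean $\sqrt{1-A^2}$. Raising $Y$ through the threshold therefore cools every $x_i$ by about $\alpha^2/2$.

**Feedback.** The coupling $\alpha\psi(x)\sin Y$ turns this cooling into a force of order $\alpha^3$, which pushes $Y$ further up. A concentrated stationary law would then show hysteresis as $b$ varies, whereas the stationary law is continuous in $b$. So for some $b$, the variable $Y$ spreads over a distance of order $\alpha^3$, and $y$ over a distance of order $\alpha^3\sqrt r$. Appendix A makes this argument precise.

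## 6 Understanding the Sixth Power via Gaussian Smoothing

The example spends two powers of $\varepsilon$ on cooling and one on coupling. In the diffusion model, no other loss does substantially better.

**Theorem 2 (Converse).** *Under Assumption 1, the stationary law of (3) satisfies, for every unit vector $q$,*
$$\Big|\sqrt{\operatorname{Var}(q\cdot\theta)}-1\Big|\le C\varepsilon+C\varepsilon^3\min\Big\{\sqrt r\,\log(2+M),\ \kappa^{3/4}\sqrt d\Big\}.$$
*For $q=q_j$, one may replace $r$ by $\tau/\rho_j$.*

Let $\Lambda$ be the supremum of $\lambda_{\max}(\operatorname{Cov}\theta)$ under (3) over all losses satisfying Assumption 1. Let $\Lambda'$ be the same supremum restricted to $M\le\varepsilon^{-4}$. Theorems 1 and 2, together with the quadratic loss and $r\ge d$, give the following.

**Corollary (Sixth-Power Law).** *For $d\ge2$ and $\varepsilon\le\varepsilon_0$,*
$$c(1+\varepsilon^6d)\le\Lambda\le C(1+\kappa^{3/2}\varepsilon^6d),$$
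$$c(1+\varepsilon^6r)\le\Lambda'\le C\big(1+\varepsilon^6r\log^2(1/\varepsilon)\big).$$

At bounded $\kappa$, Theorem 2 shows that the covariance tends to $I$ uniformly over the class when $\varepsilon d^{1/6}\to0$. By Theorem 1, its worst-case condition number diverges when $\varepsilon d^{1/6}\to\infty$.

**Smoothing.** To prove Theorem 2, we add independent Gaussian noise of standard deviation $4\varepsilon$ to each coordinate of $\theta$. The result is stationary for a diffusion whose coefficients are conditional averages of the original ones.

If these were Gaussian averages, the diffusion would be contractive and nearly isotropic in every dimension. The two kinds of average differ only through a correlation between the fine structure of the Hessian and that of $p$. Each has size $\varepsilon$, so the error has second order. This error reaches a single direction through $\nabla^2L-H$, which supplies the third power of $\varepsilon$. Appendix B gives the proof.

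**Approximate alignment.** The second-order cancellation requires the noise to follow the Hessian exactly.

**Theorem 3 (Fourth-Power Law).** *Let $d\ge2$ and $\varepsilon\le\varepsilon_0$. Consider $d\theta=-\nabla L\,dt+\sqrt{2a(\theta)}\,dB$, where $L$ satisfies Assumption 1 and $a$ is smooth and Lipschitz with $(1-\varepsilon)H\preceq a\preceq(1+\varepsilon)H$. The supremum of $\lambda_{\max}(\operatorname{Cov}\theta)$ over all such pairs lies between $c(1+\varepsilon^4r)$ and $C(1+\varepsilon^4r)$.*

Appendix C gives the proof.

## 7 Discussion

**Significance.** The isotropy prediction cannot be extended to any fixed neighborhood of the quadratic losses uniformly in the spectrum. In the diffusion model, the controlling quantity is $\varepsilon^6\operatorname{tr}H/\rho_d$, up to the stated logarithm. The guarantee is strongest in the leading eigendirections, where isotropy has been tested. Such tests cannot establish isotropy overall, since our example matches the prediction in every eigendirection but one.

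**Originality.** The new results are the example with exactly aligned noise and the converse bounds that identify its exponent as optimal. Several tools are borrowed:

- The harmonic mean and its corrector come from periodic homogenization (Bensoussan et al., 1978).
- Conditional averaging of coefficients follows Gyöngy (1986).
- Lemma 2 adapts Fisher information estimates of Bogachev et al. (1996) and Ledoux et al. (2015).
- Lemma 4 uses the transport method of Cordero-Erausquin (2002) and the Gaussian change of variables of Ramer (1974).

**Limitations.** The upper bounds are proved only for the overdamped diffusion. We do not know whether the logarithm is needed when $\kappa$ is unbounded. The example has ripples of wavelength about $\varepsilon^4\sqrt T$ in the original units, and we make no claim that trained networks contain them.

## Appendix A: Proof of Theorem 1

### A.1 The Loss Is Nearly Quadratic

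The first and second derivatives of $F$ are $O(\alpha)$, and its third derivatives are $O(1/\delta)$. Note that $\sum_{i<d}\rho_i=\rho_dR^2$. For $u\in\mathbb R^d$, it follows that
$$|u\cdot(\nabla^2L_b-H)u|\le C\alpha\sum_{i<d}\rho_i(u_i^2+u_d^2/R^2)=C\alpha|u|_H^2.$$
This gives Assumption 1. With $\tilde F=F_{xx}+F_{YY}/R^2$, we have
$$|\nabla\Delta L_b|_*^2=\sum_{i<d}\rho_i\tilde F_x(x_i,Y)^2+\frac{\big(\sum_{i<d}\rho_i\tilde F_Y(x_i,Y)\big)^2}{\rho_dR^2}\le\frac{C\tau}{\delta^2}.$$
Hence $M\le C\varepsilon^{-3}$.

Let $\pi_i=\rho_i/(\rho_dR^2)$, so that $\sum_{i<d}\pi_i=1$. A bar denotes the $\pi$-average over the points $(x_i,Y)$. For a function $f(x_i,Y)$,
$$\frac{\mathcal Af}{\rho_i}=-(x_i+F_x)f_x+(1+F_{xx})f_{xx}+\frac{2F_{xY}f_{xY}}{R^2}+\frac{\rho_d}{\rho_i}\Big[-(Y+\bar F_Y)f_Y+\frac{1+\bar F_{YY}}{R^2}f_{YY}\Big].\tag{5}$$

### A.2 Three Properties of the Stationary Law

We show that both dynamics have the following properties, uniformly in $b$.

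- **(P1)** $\mathbb Ex_i^2$ and $\mathbb EY^2$ are $O(1)$, and $\mu(b)=\mathbb EY$ is continuous in $b$.
- **(P2)** $\mathbb E\nabla L_b=0$.
- **(P3)** $\mathbb E\mathcal Af/\rho_i=O(\alpha^3)$ whenever $f(x_i,Y)$ has second and third derivatives $O(1/\delta)$.

Each dynamics is a stable linear system with a bounded additional drift and Gaussian noise of bounded covariance. Stationary laws therefore exist, and each of their moments is bounded uniformly in $b$. They are unique, since (3) is elliptic and (2) has a positive two-step transition density. The transition kernels are jointly continuous in $b$ and the state. Thus any weak limit of stationary laws as $b'\to b$ is the stationary law at $b$, which gives continuity of $\mu$.

For (3), properties (P2) and (P3) follow from $\mathbb E\mathcal Af=0$. Taking $f=x_i^2$ and $f=Y^2$ gives the moment bounds.

For (2), use the standard shifted iterate $\vartheta_k=\theta_k+h\beta v_k$. It satisfies
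$$\vartheta_{k+1}-\vartheta_k=-h\nabla L_b(\theta_k)+\sqrt{2h\nabla^2L_b(\theta_k)}\,Z_k,$$
$$\vartheta_{k+1}-\theta_{k+1}=\beta(\vartheta_k-\theta_k)+\beta(\vartheta_{k+1}-\vartheta_k).$$
The first identity gives (P2).

Fix $i<d$ and put $\lambda=h\rho_i$. The condition on $\eta$ ensures $\sqrt\lambda\le(1-\beta)\alpha^3\delta$. Let $z$ and $z'$ be the $(x_i,Y)$ components of $\theta_k$ and $\vartheta_k$, and let $\zeta$ be the next increment of $z'$. The two identities give, in $L^4$,
$$\|\zeta\|\le C(\sqrt\lambda+\lambda\|z\|),\qquad\|z'-z\|\le\|\zeta\|/(1-\beta).$$
Each component of $z'$ obeys a recursion
$$z'_{k+1}=(1-\lambda')z'_k+\lambda'\big(z'_k-z_k+O(1)\big)+\text{noise},$$
where $\lambda'\in\{\lambda,h\rho_d\}$ and the noise is conditionally centered Gaussian with variance $O(\lambda')$. Summing the geometric series and using Burkholder's inequality gives $\|z'\|\le C(1+\|z'-z\|)$. Since $\lambda/(1-\beta)$ is small, these bounds combine to give
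$$\|z\|\le C,\qquad\|\zeta\|\le C\sqrt\lambda,\qquad\|z'-z\|\le C\alpha^3\delta.$$
This completes (P1).

Finally, expand $0=\mathbb E[f(z'+\zeta)-f(z')]$ to second order and condition on the state at time $k$. The cubic remainder and the squared drift contribute $O(\lambda^{3/2}/\delta)$. Replacing $z'$ by $z$ in the derivatives of $f$ costs $O(\lambda\|z'-z\|/\delta)$. What remains is $h\,\mathbb E\mathcal Af(\theta_k)$, which is therefore $O(\lambda\alpha^3)$. This is (P3).

### A.3 A Self-Consistency Equation

By (P2), $\mathbb Ex_i=O(\alpha)$. By (P3) with $f=x_i^2$, we have $\mathbb Ex_i^2=1+O(\alpha)$. This proves the claim of Theorem 1 for $j<d$.

The standard Gaussian mean of $g''$ is $2^{-3/2}$. Since $g''$ is Lipschitz, Stein's equation $f''-xf'=g''-2^{-3/2}$ has a solution with $f',f'',f'''$ bounded (Stein, 1986). Inserting it into (5) gives
$$\mathbb Eg''(x_i)=2^{-3/2}+O(\alpha).\tag{6}$$

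For $|A|\le1/2$, let $\chi(s,A)$ be the $2\pi$-periodic, mean-zero solution of
$$\chi_{ss}=\frac{\sqrt{1-A^2}}{1+A\cos s}-1.$$
It exists because the right side has mean zero. It is smooth and vanishes at $A=0$. Take
$$f(x,Y)=g(x)+w^2g''(x)\,\chi(x/w,A(Y)).$$
Direct differentiation gives
$$(1+|x|)\,|f_x-g'|=O(w),\qquad f_{xx}=g''(1+\chi_{ss})+O(w),$$
$$f_{xY}=O(\alpha^2),\qquad f_Y=O(\alpha^3),\qquad f_{YY}=O(\alpha^3).$$
All third derivatives of $f$ are $O(\alpha/w)=O(1/\delta)$. Also,
$$F_x=O(w+\alpha|Y|),\qquad F_{xx}=A\cos(x/w)+O(\alpha|Y|).$$
Substituting into (5) yields
$$\mathcal Af/\rho_i=-x_ig'+\sqrt{1-A^2}\,g''+O(\alpha^3+\alpha|Y|)=-\psi-\tfrac12A^2g''+O(\alpha^3+\alpha|Y|).$$
By (P3),
$$\mathbb E\psi(x_i)=-\tfrac12\mathbb E[A(Y)^2g''(x_i)]+O(\alpha^3+\alpha\mathbb E|Y|).$$

The $y$ component of (P2) reads
$$\mu=-\mathbb E\bar F_Y=-\alpha\sum_i\pi_i\mathbb E[\psi(x_i)\cos Y]+O(\alpha^4).$$
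Thus $\mu=O(\alpha)$, and
$$\mu=\frac\alpha2\sum_i\pi_i\mathbb E[A(Y)^2g''(x_i)]+O\big(\alpha^4+\alpha^2\mathbb E|Y|+\alpha\mathbb EY^2\big).\tag{7}$$

### A.4 The Variance Cannot Always Be Small

Suppose that $\operatorname{Var}Y\le\delta^2/100$ for every $b$. Then $\mathbb E|Y|\le|\mu|+\delta$ and $\mathbb EY^2\le C\alpha|\mu|+\delta^2$, so the error in (7) is $O(\alpha^4+\alpha^2|\mu|)$. The main term is $O(\alpha^3)$. Hence $\mu=O(\alpha^3)$ and the error is $O(\alpha^4)$.

The function $\mu(b)-b$ is continuous and tends to $\pm\infty$ as $b\to\mp\infty$. There are therefore $b_1<b_2$ with
$$\mu(b_1)-b_1=2\delta,\qquad\mu(b_2)-b_2=-\delta.$$
By Chebyshev's inequality, $A(Y)=\alpha$ with probability at least $0.99$ at $b_1$. Likewise, $A(Y)=0$ with probability at least $0.99$ at $b_2$. Using $|g''|\le1$, (6) and (7), we obtain for small $\alpha$
$$\mu(b_1)\ge\frac{\alpha^3}2(2^{-3/2}-0.01)-O(\alpha^4)\ge4\delta,\qquad\mu(b_2)\le\frac{\alpha^3}{200}+O(\alpha^4)<\delta.$$
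Then $b_1\ge2\delta>b_2$, a contradiction. So for some $b$,
$$\operatorname{Var}y>R^2\delta^2/100\ge c\varepsilon^6r.\qquad\square$$

## Appendix B: Proof of Theorem 2

### B.1 Comparison with a Contractive Diffusion

**Lemma 1.** *Let $-\varepsilon H\preceq\nabla^2\bar W\preceq\varepsilon H$. Let $a$ and $\bar a$ be smooth matrix fields between $(1-2\varepsilon)H$ and $(1+2\varepsilon)H$. Suppose that $\nabla^2\bar W$ and $\bar a$ have bounded derivatives of all orders, and that $\|\partial_v\bar a\|_*\le|v|_H/4$ for all $v$. Let $e$ be a smooth vector field of at most linear growth, and let $X$ be a square-integrable stationary solution of*
$$dX=-(HX+\nabla\bar W(X)+e(X))\,dt+\sqrt{2a(X)}\,dB.$$
*Put*
$$\mathcal E=\big(\mathbb E\|(a-\bar a)(X)\|_*^2\big)^{1/2}+\varepsilon^{-1}\big(\mathbb E|e(X)|_*^2\big)^{1/2}.$$
*Then, for every unit vector $q$,*
$$\big|\sqrt{\operatorname{Var}(q\cdot X)}-1\big|\le C\varepsilon(1+\mathcal E/\sqrt{\rho_d}).$$
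*For $q=q_j$, one may replace $\rho_d$ by $\rho_j$.*

*Proof.* Let $\bar X$ solve the same equation with $e=0$ and $a=\bar a$, driven by the same $B$. Write $\nu$ for its stationary law and $\bar{\mathcal A}$ for its generator. Start both processes from their stationary laws and average the joint law over time. By the Krylov–Bogoliubov argument, this yields a jointly stationary pair with the same marginals.

**Coupling.** For positive definite $a,a'$, the matrix $Q=\sqrt a-\sqrt{a'}$ solves $\sqrt a\,Q+Q\sqrt{a'}=a-a'$. Read this equation entrywise, in the eigenbasis of $a$ on the left and that of $a'$ on the right. This gives $\|Q\|_F\le\|a^{-1/2}(a-a')\|_F$.

With $D=X-\bar X$, Itô's formula for $|D|^2/2$ then gives
$$(1-\varepsilon)\mathbb E|D|_H^2\le\mathbb E\big[|D|_H|e|_*\big]+\frac{2\,\mathbb E\|(a-\bar a)(X)\|_*^2+\frac18\mathbb E|D|_H^2}{1-2\varepsilon}.$$
Hence $\mathbb E|D|_H^2\le C\mathcal E^2$.

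**One direction.** Let $\omega_t=\exp(-tH)q$. Then
$$\int_0^\infty|\omega_t|_H^2\,dt=\tfrac12,\qquad\int_0^\infty|\omega_t|_H\,dt\le C/\sqrt{\rho_d}.$$
The second bound follows from $\sqrt\rho\exp(-t\rho)\le t^{-1/2}\exp(-t\rho_d/2)$ for $\rho\ge\rho_d$. For $q=q_j$, the second integral equals $1/\sqrt{\rho_j}$.

Variation of constants gives
$$q\cdot X_0=\int_{-\infty}^0\omega_{-t}\cdot\sqrt{2a(X_t)}\,dB_t-\int_0^\infty\omega_t\cdot(\nabla\bar W+e)(X_{-t})\,dt.$$
The first integral has variance in $[1-2\varepsilon,1+2\varepsilon]$. By the coupling bound, the second is within $C\varepsilon\mathcal E\int|\omega_t|_H\,dt$, in $L^2$, of
$$\Psi=\int_0^\infty\omega_t\cdot\nabla\bar W(\bar X_{-t})\,dt.$$
It remains to show that $\operatorname{Var}\Psi\le3\varepsilon^2$.

**The reference process.** Truncate the integral at time $n$ to obtain $\Psi_n$, and set $f_t=\mathbf 1_{t\le n}\,\omega_t\cdot\nabla\bar W$. Let $U$ solve $\partial_tU=\bar{\mathcal A}U+f_t$ with $U_0=0$. Its spatial derivatives of positive order are bounded on finite time intervals. Differentiating the equation and using invariance of $\nu$ gives
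$$\tfrac12\tfrac d{dt}\mathbb E_\nu|\nabla U|^2=\mathbb E_\nu\big[-\operatorname{tr}(\nabla^2U\,\bar a\,\nabla^2U)-\nabla U\cdot(H+\nabla^2\bar W)\nabla U+(\partial_{\nabla U}\bar a):\nabla^2U+\nabla U\cdot\nabla f_t\big].$$
The third term is at most $\frac14|\nabla U|_H\|H^{1/2}\nabla^2U\|_F$, and the fourth is at most $\varepsilon|\nabla U|_H|\omega_t|_H$. By Young's inequality, the right side is at most $-\frac12\mathbb E_\nu|\nabla U|_H^2+\varepsilon^2|\omega_t|_H^2$. Hence
$$\int_0^\infty\mathbb E_\nu|\nabla U_t|_H^2\,dt\le\varepsilon^2.$$

For $t\ge n$, Itô's formula writes $\Psi_n$ as $U_t(\bar X_{-t})$ plus an orthogonal martingale term of variance at most $2(1+2\varepsilon)\varepsilon^2$. The elliptic diffusion $\bar X$ is mixing, so $\operatorname{Var}_\nu U_t\to0$. Letting $t\to\infty$ and then $n\to\infty$ finishes the proof. $\square$

### B.2 Fisher Information of the Stationary Law

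Move the minimizer of $L$ to the origin and set $W=L-\frac12|\theta|_H^2$. Then $|\nabla^2W\,v|_*\le\varepsilon|v|_H$ and $|\nabla W|_*\le\varepsilon|\theta|_H$. The identity $\mathbb E\mathcal A|\theta|^2=0$ gives
$$\mathbb E|\theta|_H^2\le4\tau,\qquad\mathbb E|\nabla L|_*^2\le4\tau.$$

Let $\xi_u=\theta+B'_u$, where $B'$ is an independent Brownian motion. Write $P_u$ for the heat semigroup, and set
$$p_u=P_up,\qquad s_u=\nabla\log p_u,\qquad I(u)=\mathbb E|s_u(\xi_u)|_H^2.$$
Conditioning on $\xi_u=x$ reweights $p$ by a decreasing function of $|\theta-x|$. Therefore $\mathbb E[|\theta-x|^k\mid\xi_u=x]\le\mathbb E|\theta-x|^k$. In particular, $\log p_u$ and its derivatives grow polynomially for $u>0$.

For smooth $f$ whose derivatives grow polynomially, the identity $\mathbb E\mathcal AP_uf=0$ reads
$$\mathbb E[\nabla^2L(\theta):\nabla^2f(\xi_u)]=\mathbb E[\nabla L(\theta)\cdot\nabla f(\xi_u)].\tag{8}$$

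**Lemma 2.** *For $u>0$, we have $\sqrt{I(u)}\le2\sqrt\tau\,\min\{1+\varepsilon/\sqrt u,\ 2+M\}$.*

*Proof.* Write $Z=B'_u/\sqrt u$ and $s=s_u(\xi_u)$. Take $f=\log p_u$ in (8). Integration by parts gives $\mathbb E[H:\nabla s_u(\xi_u)]=-I(u)$. Gaussian integration by parts in $Z$ then yields
$$I(u)=u^{-1/2}\mathbb E[s\cdot\nabla^2W(\theta)Z]-\mathbb E[s\cdot\nabla L(\theta)].$$
Since $\mathbb E|Z|_H^2=\tau$, Cauchy–Schwarz gives the first bound.

Using $\mathbb E[Z\mid\xi_u]=-\sqrt u\,s$, we can rewrite this identity as
$$\mathbb E[s\cdot\nabla^2L(\xi_u)s]=-\mathbb E[s\cdot(\nabla L(\theta)+J_u)],\qquad J_u=\frac{(\nabla^2L(\xi_u)-\nabla^2L(\theta))Z}{\sqrt u}.\tag{9}$$
The third derivatives of $L$ are bounded and continuous. So $J_u$ is bounded in $L^2$, and $J_u-\nabla^3L(\theta)[Z,Z]\to0$ in $L^2$ as $u\to0$. In particular, (9) shows that $\sup_uI(u)<\infty$.

As $u$ decreases, $s_u(\xi_u)$ is a martingale. It therefore converges in $L^2$ to a limit $s_0$, and $I(u)\le\mathbb E|s_0|_H^2$. By Blumenthal's zero–one law, $s_0$ is a function of $\theta$ and so is independent of $Z$. Passing to the limit in (9) gives
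$$(1-\varepsilon)\mathbb E|s_0|_H^2\le-\mathbb E[s_0\cdot(\nabla L+\nabla\Delta L)]\le(2+M)\sqrt{\tau\,\mathbb E|s_0|_H^2}.$$
This proves the second bound. $\square$

### B.3 Conditional Averages Are Nearly Gaussian Averages

Set $\bar u=16\varepsilon^2$, $\xi=\xi_{\bar u}$ and $\bar W=P_{\bar u}W$. Define
$$e(\xi)=\mathbb E[\nabla W(\theta)\mid\xi]-\nabla\bar W(\xi),\qquad N(\xi)=\mathbb E[\nabla^2W(\theta)\mid\xi]-\nabla^2\bar W(\xi).$$

By symmetry of third derivatives, the $k$th column of $\partial_v\nabla^2P_uW(x)$ is $u^{-1/2}\mathbb E[Z_k\nabla^2W(x+\sqrt uZ)v]$. Bessel's inequality therefore gives the dimension-free bound
$$\|\partial_v\nabla^2P_uW\|_*\le\varepsilon|v|_H/\sqrt u.\tag{10}$$
This step uses the fact that the noise matrix is a Hessian.

**Lemma 3.** *We have $\mathbb E|e|_*^2\le C\varepsilon^6\tau$ and $\mathbb E\|N\|_*^2\le C\varepsilon^4\tau\log^2(2+M)$.*

*Proof.* Let $\phi$ be continuous with at most linear growth. The heat equation gives
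$$\partial_uP_{\bar u-u}(p_uP_u\phi)=-P_{\bar u-u}(\nabla p_u\cdot\nabla P_u\phi).$$
Integrating in $u$ and dividing by $p_{\bar u}$, we obtain
$$\mathbb E[\phi(\theta)\mid\xi]-P_{\bar u}\phi(\xi)=\int_0^{\bar u}\mathbb E\big[(s_u\cdot\nabla P_u\phi)(\xi_u)\mid\xi\big]\,du.$$
For $\phi=\nabla W$, Minkowski's inequality and Lemma 2 give
$$(\mathbb E|e|_*^2)^{1/2}\le\varepsilon\int_0^{\bar u}\sqrt{I(u)}\,du\le C\varepsilon^3\sqrt\tau.$$
For $\phi=\nabla^2W$, use (10) and split the integral at $u=\varepsilon^2/(2+M)^2$:
$$(\mathbb E\|N\|_*^2)^{1/2}\le\varepsilon\int_0^{\bar u}\sqrt{I(u)/u}\,du\le C\varepsilon^2\sqrt\tau\log(2+M).\qquad\square$$

### B.4 Removing the Logarithm at Bounded Condition Number

**Lemma 4.** *We have $\mathbb E\|N\|_*^2\le C\varepsilon^4\rho_1\sqrt\kappa\,d$.*

*Proof.* Let $K$ be the differential entropy of $\xi$ minus that of $\theta$. Both entropies are finite, because $p$ has finite variance and finite Fisher information. The chain rule for entropy gives
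$$K=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\theta\mid\xi)\,\|\,\mathcal N(\xi,\bar uI)\big).$$

**An entropy bound.** Let $x\mapsto x+H\nabla\varphi(x)$ be the optimal transport map from $p$ to $p_{\bar u}$ for the cost $|x-x'|_*^2$. Quadratic optimal transport between smooth positive densities on $\mathbb R^d$ is a smooth diffeomorphism (Cordero-Erausquin and Figalli, 2019). Put $Q=H^{1/2}\nabla^2\varphi\,H^{1/2}\succ-I$. By change of variables, $K=\mathbb E\log\det(I+Q)$.

For $x>-1$, we have $\log(1+x)\le x-\varepsilon|x|+\varepsilon^2$. Apply this to the eigenvalues of $Q$ and use Assumption 1:
$$\log\det(I+Q)\le\nabla^2L:\nabla^2\varphi+\varepsilon^2d.$$

Next, $\nabla\varphi\in L^2(p)$, and convexity of $\varphi+\frac12|x|_*^2$ then gives $\varphi\in L^1(p)$. The function $\nabla^2L:\nabla^2\varphi$ is bounded below. Apply stationarity to $\varphi$ times a cutoff at radius $n$, and let $n\to\infty$. Fatou's lemma yields
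$$\mathbb E[\nabla^2L:\nabla^2\varphi]\le\mathbb E[\theta\cdot H\nabla\varphi]+\mathbb E[\nabla W\cdot\nabla\varphi].$$
The first term on the right is at most $\bar ud/2$, because $\mathbb E|\theta+H\nabla\varphi|^2=\mathbb E|\theta|^2+\bar ud$. Optimality gives $\mathbb E|\nabla\varphi|_H^2\le\bar u\operatorname{tr}H^{-1}$, so the second is at most $2\varepsilon\sqrt{\bar u\tau\operatorname{tr}H^{-1}}$. Since $\tau\operatorname{tr}H^{-1}\le\kappa d^2$,
$$K\le17\varepsilon^2\sqrt\kappa\,d.\tag{11}$$

**A Jacobian inequality.** Let $\gamma$ be the standard Gaussian measure, and let $\mu$ be a probability measure with $k=\mathrm{KL}(\mu\|\gamma)<\infty$. We claim that every smooth $1$-Lipschitz map $V:\mathbb R^d\to\mathbb R^d$ satisfies
$$\|\mathbb E_\mu\nabla V-\mathbb E_\gamma\nabla V\|_F^2\le Ck.\tag{12}$$

Call the difference of mean Jacobians $G$, and put $\ell=\|G\|_F$. We may assume $\mathbb E_\gamma V=0$. The field $U=G^\top V$ is $2$-Lipschitz and satisfies
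$$\|\nabla U\|_F\le\ell,\qquad\mathbb E_\mu\operatorname{div}U-\mathbb E_\gamma\operatorname{div}U=\ell^2.$$
The map $x+U(x)/4$ is a diffeomorphism. By the power series for the logarithm, its log-Jacobian is at least $\frac14\operatorname{div}U-\ell^2/16$. The image of $\mu$ under this map has nonnegative relative entropy with respect to $\gamma$, so
$$\tfrac14\mathbb E_\mu\operatorname{div}U\le k+\tfrac14\mathbb E_\mu[x\cdot U]+\tfrac1{32}\mathbb E_\mu|U|^2+\tfrac1{16}\ell^2.\tag{13}$$

Talagrand's inequality (1996) provides $X\sim\mu$ and $Z\sim\gamma$ with $\mathbb E|X-Z|^2\le2k$. The Gaussian Poincaré inequality gives $\mathbb E|U(Z)|^2\le\ell^2$. Hence $(\mathbb E|U(X)|^2)^{1/2}\le\ell+2\sqrt{2k}$. Since $\mathbb E[Z\cdot U(Z)]=\mathbb E_\gamma\operatorname{div}U$,
$$\mathbb E[X\cdot U(X)]-\mathbb E_\gamma\operatorname{div}U=\mathbb E[(X-Z)\cdot U(X)]+\mathbb E[GZ\cdot(V(X)-V(Z))]\le2\ell\sqrt{2k}+4k.$$
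Substituting into (13) gives $\ell^2\le20k+4\ell\sqrt{2k}$, which proves (12).

Now apply (12) to the conditional law of $(\theta-\xi)/\sqrt{\bar u}$ given $\xi$, with
$$V(z)=\frac{H^{-1/2}\nabla W(\xi+\sqrt{\bar u}\,z)}{\varepsilon\sqrt{\bar u\rho_1}}.$$
Averaging over $\xi$ gives $\mathbb E\|N\|_*^2\le C\varepsilon^2\rho_1K$. Inequality (11) completes the proof. $\square$

### B.5 Completing the Proof

Take $u=\bar u$ in (8) and condition on $\xi$. Use $\mathbb E[\theta\mid\xi]=\xi+\bar u\,s_{\bar u}(\xi)$, and integrate the score term by parts. For all $f\in C_c^\infty$, this gives
$$\mathbb E\big[a(\xi):\nabla^2f(\xi)-(H\xi+\nabla\bar W(\xi)+e(\xi))\cdot\nabla f(\xi)\big]=0,$$
where $\bar a=(1+\bar u)H+\nabla^2\bar W$ and $a=\bar a+N$.

Both matrices lie between $(1-2\varepsilon)H$ and $(1+2\varepsilon)H$. The coefficients are smooth with at most linear growth, so the associated martingale problem is well posed. For such a problem, a probability measure that annihilates the generator on $C_c^\infty$ is stationary (Echeverría, 1982). Thus the law of $\xi$ is stationary for the equation in Lemma 1.

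By (10), $\|\partial_v\bar a\|_*\le|v|_H/4$. Lemmas 3 and 4 give
$$\mathcal E\le C\varepsilon^2\min\big\{\sqrt\tau\log(2+M),\ \kappa^{1/4}\sqrt{\rho_1d}\big\}.$$
Lemma 1 and the identity $\operatorname{Var}(q\cdot\xi)=\operatorname{Var}(q\cdot\theta)+16\varepsilon^2$ now prove Theorem 2. $\square$

## Appendix C: Proof of Theorem 3

**Upper bound.** Apply Lemma 1 with $\bar a=H$, $\bar W=P_{\varepsilon^2}W$ and $e=\nabla W-\nabla\bar W$. We have $\|a-H\|_*\le\varepsilon\sqrt\tau$ and $|e|_*\le\varepsilon^2\sqrt\tau$. Hence $\mathcal E\le2\varepsilon\sqrt\tau$, and every directional variance is at most $C(1+\varepsilon^4r)$.

**Lower bound.** Delete the cosine term from (4) and set $\delta=\alpha^2/24$. Take $a=(1-\alpha m^2/2)H$, where $m=m((Y-b)/\delta)$. Properties (P1) and (P2) and equation (6) hold with the same proofs. The generator now satisfies
$$\mathcal Ag(x_i)/\rho_i=-\psi-\tfrac\alpha2m^2g''+O(\alpha|Y|).$$
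So (7) is replaced by
$$\mu=\frac{\alpha^2}2\sum_i\pi_i\mathbb E[m^2g''(x_i)]+O(\alpha^2\mathbb E|Y|+\alpha\mathbb EY^2).$$
The argument of A.4, with $\alpha^2$ in place of $\alpha^3$, gives a threshold $b$ with $\operatorname{Var}y>R^2\delta^2/100\ge c\varepsilon^4r$. The quadratic loss with $a=H$ has variance one, which supplies the constant term. $\square$

## References

- Bensoussan, A., Lions, J.-L., and Papanicolaou, G. (1978). *Asymptotic Analysis for Periodic Structures.* North-Holland.
- Bogachev, V., Krylov, N., and Röckner, M. (1996). Regularity of invariant measures: the case of non-constant diffusion part. *J. Funct. Anal.* 138.
- Chen, F., Kunin, D., Yamamura, A., and Ganguli, S. (2023). Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251.
- Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161.
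- Cordero-Erausquin, D., and Figalli, A. (2019). Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.* 39.
- Dieuleveut, A., Durmus, A., and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48.
- Echeverría, P. (1982). A criterion for invariant measures of Markov processes. *Z. Wahrsch. Verw. Gebiete* 61.
- Fathi, M., and Mikulincer, D. (2020). Stability estimates for invariant measures of diffusion processes, with applications to stability of moment measures and Stein kernels. arXiv:2010.14178.
- Gyöngy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* 71.
- Horsthemke, W., and Lefever, R. (1984). *Noise-Induced Transitions.* Springer.
- Jastrzębski, S., et al. (2017). Three factors influencing minima in SGD. arXiv:1711.04623.
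- Kunin, D., Sagastuy-Brena, J., Gillespie, L., Margalit, E., Tanaka, H., Ganguli, S., and Yamins, D. (2021). The limiting dynamics of SGD: modified loss, phase space oscillations, and anomalous diffusion. arXiv:2107.09133.
- Landauer, R. (1975). Inadequacy of entropy and entropy derivatives in characterizing the steady state. *Phys. Rev. A* 12.
- Ledoux, M., Nourdin, I., and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25.
- Liu, K., Ziyin, L., and Ueda, M. (2021). Noise and fluctuation of finite learning rate stochastic gradient descent. *ICML.*
- Mandt, S., Hoffman, M., and Blei, D. (2016). A variational analysis of stochastic gradient algorithms. *ICML.*
- Nash, J. (1956). The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63.
- Nemenman, I. (2026). Why can SGD prefer flatter minima? A pedagogical toy model. arXiv:2612.27731.
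- Pflug, G. (1986). Stochastic minimization with constant step-size: asymptotic laws. *SIAM J. Control Optim.* 24.
- Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15.
- Seo, J. (2026). Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144.
- Stein, C. (1986). *Approximate Computation of Expectations.* IMS.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Van den Broeck, C., Parrondo, J., and Toral, R. (1994). Noise-induced nonequilibrium phase transition. *Phys. Rev. Lett.* 73.
- Wang, Z., et al. (2026). Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.
- Ziyin, L., Li, B., Simon, J., and Ueda, M. (2022). SGD with a constant large learning rate can converge to local maxima. *ICLR.*
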